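\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{policy}{Policy}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MB}{\mathsf{MB}}
\newcommand{\nc}{\mathrm{nc}}

\title{\LARGE\bf Closed-Loop Ergodicity of Nudging Policies\\ Driven by Binary Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Friedkin--Johnsen model with binary observations of Ravazzi, Breschi, Frasca, Dabbene and Tanelli when incentives are computed from the observed choices. Their predictive controller uses the running average of the choices, on the hypothesis that the closed loop is ergodic. We show that this hypothesis can fail. On an explicit network, with imitation at every step, identity weights and any sufficiently long horizon, the time averages almost surely do not converge.

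We then prove that forgetting guarantees ergodicity, whatever the gain and even for discontinuous control laws. Assume that the mean open-loop dynamics is stable and that inclinations stay bounded away from $0$ and $1$. Let the choices drive a stable, reachable linear filter with rational coefficients, and let the incentive be any admissible semialgebraic function of the filter state. Then the closed loop has a unique invariant distribution, approaches it exponentially fast, and has almost surely convergent time averages. For almost every stable real filter, the same holds at a stretched-exponential rate. The proof rests on an anti-concentration inequality for polynomials of adaptively generated random digits, obtained with $p$-adic absolute values.
\end{abstract}

\section{Introduction}

A city that wants more people to cycle to work can see who rented a bike this morning. It cannot see how close the others came to doing so. Discounts must be assigned from the record of past choices, and they then shape the record from which later discounts are assigned. Before deploying such a scheme, one would like to know that its effect is well defined. Adoption rates and expenditure should settle, and their limits should not depend on what happened by chance in the first weeks. In other words, the closed loop should be ergodic.

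Ravazzi et al.~\cite{source} formalize this situation by adding intermittent imitation, random disturbances, incentives and binary observations to the model of~\cite{FJ}. They establish ergodicity for constant incentives. They then design a Model Predictive Control (MPC) law fed with the running average of the choices. This estimator is justified under the hypothesis that feedback preserves ergodicity, which is left unproved.

Two obstacles stand in the way of a proof. A running average never forgets. Moreover, realistic laws are discontinuous: a voucher is granted or refused, a budget goes to the top of a ranking, an infeasible program triggers a fallback. Arbitrarily small differences between two histories can then produce different decisions.

\paragraph*{Contribution}
We first show that the scheme of~\cite{source} is not always ergodic (Theorem~\ref{thm:fail}). In our example imitation occurs at every step, the predictive problem is always feasible, and the controller converges when it is given the true mean inclinations. With the running average and a long enough horizon, the empirical adoption rates almost surely have no limit.

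Our main result (Theorem~\ref{thm:main}) shows that the second obstacle disappears once the estimator forgets. Under the topological assumption of~\cite{source}, and provided that choice probabilities stay bounded away from $0$ and $1$, \emph{every} semialgebraic feedback from a stable, reachable, rational linear filter of the choices yields an ergodic loop. The result also covers almost every real filter of this kind. It requires no small gain, no continuity, and no disturbance with a density. The network and the control law may have arbitrary real coefficients.

The key step (Theorem~\ref{thm:anti}) is that no feedback can steer such a filter extremely close to an algebraic hypersurface, except with exponentially small probability.

\paragraph*{Outline}
Section~\ref{sec:model} presents the model and the policies. Section~\ref{sec:fail} contains the counterexample. Section~\ref{sec:anti} proves the anti-concentration inequality, and Section~\ref{sec:main} derives ergodicity from it. Section~\ref{sec:end} discusses what remains open.

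\paragraph*{Notation and useful facts}
The time average of a process is $\overline x(t)=t^{-1}\sum_{\tau<t}x(\tau)$. Following~\cite{source}, we call the process \emph{ergodic} if $\overline x(t)$ converges almost surely to a deterministic limit. Absolute values of real vectors and inequalities between them are entrywise. A square matrix is \emph{Schur} if its spectral radius is less than one. A pair $(F,G)$ with $F$ of order $m$ is \emph{reachable} if $[G,FG,\dots,F^{m-1}G]$ has rank $m$. A map is \emph{semialgebraic} if its graph is a finite Boolean combination of sets defined by real polynomial inequalities. The norm $\|p\|$ of a polynomial is the largest absolute value of its coefficients. The positive constants $C$ and $c$ may change from line to line.

We use the following facts about a number field $K$~\cite[Ch.~1]{BG}. Each place $\nu$ carries an absolute value $|\cdot|_\nu$, which extends the usual or a $p$-adic absolute value of $\Q$. In the second case $\nu$ is called finite. The completion $K_\nu$ is locally compact. An element $\xi\in K$ is an algebraic integer if and only if $|\xi|_\nu\le1$ at all finite places. If $\xi\ne0$ is an algebraic integer whose complex conjugates have modulus at most $H\geq1$, the product formula gives
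\begin{equation}\label{eq:liouville}
|\xi|_\nu\ge H^{-[K:\Q]}\qquad\text{at every place }\nu .
\end{equation}

\section{A closed-loop model for repeated decisions}\label{sec:model}

We adopt the model of~\cite{source}. There are $n$ agents, a row-stochastic influence matrix $P$, and a diagonal matrix $\Lambda$ of susceptibilities $\lambda_v\in[0,1]$. The hidden inclinations evolve as
\begin{equation}\label{eq:dyn}
x(t+1)=\Lambda P(t)x(t)+(I-\Lambda)\big(\eta^0+\eta^{\nc}(t)+u(t)\big).
\end{equation}
Here $P(t)=P$ with probability $\alpha\in(0,1]$ and $P(t)=I$ otherwise, $\eta^0$ is the vector of biases, and $\eta^{\nc}(t)$ is a disturbance. The incentive belongs to
\[
\mathcal U=\{u\in\R^n:\ 0\le u\le\overline u,\ \one^\top u\le\beta\}.
\]
In~\cite{source}, $\overline u_v=1-\eta_v^0-2\sigma_v$, where $\sigma_v$ is the standard deviation of $\eta^{\nc}_v$. The policymaker sees only the choices $y(t)\in\{0,1\}^n$.

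\begin{assumption}[Randomness]\label{ass:noise}
Given $x(t)$ and the past, the $y_v(t)$ are independent Bernoulli variables with means $x_v(t)$. The pairs $(P(t),\eta^{\nc}(t))$ are identically distributed, and each is independent of the past, including $x(t)$, $y(t)$ and $u(t)$. Moreover, $\E[\eta^{\nc}(t)]=0$.
\end{assumption}

\begin{assumption}[Network topology]\label{ass:top}
In the graph of $P$, every agent has a path to an agent $v$ with $\lambda_v<1$.
\end{assumption}

Assumption~\ref{ass:top} makes $A=\Lambda((1-\alpha)I+\alpha P)$ Schur~\cite[Prop.~1]{source}. We write $V=(I-A)^{-1}(I-\Lambda)$.

\begin{assumption}[No certain choices]\label{ass:delta}
There is $\delta\in(0,1/2)$ such that $x(0)\in\mathcal X=[\delta,1-\delta]^n$ and, almost surely, $\eta^0+\eta^{\nc}(t)+u\in\mathcal X$ for all $u\in\mathcal U$.
\end{assumption}

It follows that $x(t)\in\mathcal X$ for all $t$. Hence every value of $y(t)$ has conditional probability at least $\delta^n$.

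Fix positive definite weights $Q$ and $R$. Let $u^{\MB}\in\mathcal U$ be a constant input that minimizes the stationary value of $\E\|\one-y\|_Q^2+\|u\|_R^2$, and let $\mu^{\MB}=V(\eta^0+u^{\MB})$. Given an estimate $\hat\mu$, the predictive problem of~\cite{source} is
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min\ &\sum_{k=0}^{T-1}\ell(\mu_k,u_k),\qquad \ell(\mu,u)=\|\one-\mu\|_Q^2+\|u\|_R^2,\\
\text{s.t. }&\mu_{k+1}=A\mu_k+(I-\Lambda)(\eta^0+u_k),\quad u_k\in\mathcal U,\\
&\mu_0=\hat\mu,\quad \mu_T=\mu^{\MB}.
\end{aligned}
\end{equation}
When it is feasible, its optimal first input is denoted by $\kappa_T(\hat\mu)$.

\begin{policy}[MPC with running average~\cite{source}]\label{pol:avg}
Choose any $u(0)\in\mathcal U$ and set $u(t)=\kappa_T(\overline y(t))$ for $t\ge1$.
\end{policy}

Our positive result concerns the following laws, which may jump across algebraic hypersurfaces.

\begin{definition}[Tame law]\label{def:tame}
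A Borel map $\kappa:\R^m\to\mathcal U$ is tame if, for every affine subspace $E$ and bounded set $B\subset E$, there are $h\in(0,1]$ and a real polynomial $p$, not identically zero on $E$, such that
\[
|p(z)|\,\|\kappa(z)-\kappa(z')\|\le\|z-z'\|^h\qquad\text{for all }z,z'\in B .
\]
\end{definition}

\begin{policy}[Tame feedback with fading memory]\label{pol:fade}
Let $F\in\R^{m\times m}$ be Schur, let $(F,G)$ be reachable, and let $\kappa(\cdot,y)$ be tame for each $y\in\{0,1\}^n$. Set
\begin{equation}\label{eq:filter}
z(t+1)=Fz(t)+Gy(t),\qquad u(t)=\kappa(z(t),y(t)).
\end{equation}
\end{policy}

\subsection{Novelty and relation to prior works}

Feedback design for opinion networks is studied, for instance, in~\cite{Sprenger,Mariano,Piccinin}. The closest result to ours is that of Fioravanti et al.~\cite{Fioravanti}. They prove unique ergodicity for ensembles of agents under stable linear filters and controllers, when the response probabilities are Dini continuous and bounded below. They also show that integral action can destroy ergodicity.

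Their positive result belongs to the theory of iterated function systems with place-dependent probabilities~\cite{DF,Karlin,BDEG}, whose uniqueness theorems assume a modulus of continuity. That assumption can be weakened~\cite{JO}, but continuity alone is insufficient~\cite{BK,Stenflo}. For discontinuous probabilities, the criteria of~\cite{GP,FGP} require the discontinuity set to be small in a symbolic sense. Such smallness is the very difficulty here, since a slow filter maps exponentially many histories close to the same threshold. We are not aware of an earlier theorem covering arbitrary semialgebraic laws.

Several of our tools have well-known origins. The coupling with restarts follows~\cite{BFG}. Lemma~\ref{lem:old} adapts the compactness argument used for self-similar measures in~\cite{KLW}, and Lemma~\ref{lem:det} is an instance of the determinant method~\cite{BP}. Changing the absolute value to make an eigenvalue expand is a device of Tits~\cite{Tits}. Our contribution is to combine them into a bound that holds under arbitrary adaptive dependence. The counterexample is in the spirit of Shapley's cycles for fictitious play~\cite{Shapley}. It uses the shifting argument of economic MPC~\cite{AAR} and a nonconvergence argument of the type introduced by Pemantle~\cite{Pemantle}.

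\subsection{Illustrative scenarios}

The simplest filter in~\eqref{eq:filter} is the exponential average
\begin{equation}\label{eq:ema}
z(t+1)=\rho z(t)+(1-\rho)y(t),\qquad 0<\rho<1 .
\end{equation}
Sliding windows and banks of exponential averages with distinct factors are also of this form.

By the Tarski--Seidenberg theorem~\cite{BCR}, the following laws are semialgebraic, with ties broken lexicographically:
\begin{itemize}
\item giving a voucher to the $k$ agents with the lowest estimates;
\item using $\kappa_T$ when~\eqref{eq:mpc} is feasible and $u^{\MB}$ otherwise;
\item doing the same with a nonconvex polynomial cost, or with on/off incentives.
\end{itemize}
All of them are covered by the next lemma.

\begin{lemma}[Semialgebraic laws]\label{lem:sa}
Every semialgebraic map $\kappa:\R^m\to\mathcal U$ is tame.
\end{lemma}

\begin{proof}
Restrictions to affine subspaces are semialgebraic, so we may take $E=\R^m$ and let $B$ be a closed ball. By $C^1$ cell decomposition~\cite[Ch.~7]{vdD}, $\kappa$ is $C^1$ outside the zero set of a nonzero polynomial $p_0$. A continuous semialgebraic function on $\{p_0\ne0\}$, multiplied by a high enough power of $p_0$, extends continuously by zero~\cite[Prop.~2.6.4]{BCR}. Hence $|p_0|^N\|\mathrm D\kappa\|$ is bounded on $B\cap\{p_0\neq0\}$ for some $N\ge1$.

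If $\|z-z'\|<c|p_0(z)|$ with $c$ small, then $|p_0|\ge|p_0(z)|/2$ on the segment $[z,z']$. This gives
\[
|p_0(z)|^N\|\kappa(z)-\kappa(z')\|\le C\|z-z'\|.
\]
Otherwise the same inequality follows from the boundedness of $\kappa$ and of $p_0$ on $B$. Take $p=p_0^N/C$ and $h=1$.
\end{proof}

\section{Predictive control with the running average}\label{sec:fail}

\begin{theorem}[Loss of ergodicity]\label{thm:fail}
There is a system with $\alpha=1$, satisfying Assumptions~\ref{ass:noise}--\ref{ass:delta}, for which the following hold with $Q=R=I$ and every sufficiently large horizon $T$.
\begin{enumerate}
\item Problem~\eqref{eq:mpc} is feasible for all $\hat\mu\in[0,1]^n$.
\item Under Policy~\ref{pol:avg}, from any $x(0)\in\mathcal X$, almost surely neither $\overline y(t)$ nor $\overline x(t)$ converges.
\end{enumerate}
The disturbance may have any centered distribution on $[-1/8,1/8]^n$.
\end{theorem}

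\begin{proof}
Agents come in triples. A triple of leaders has $\lambda_v=0$ and inclinations $x^{(0)}$, and each leader listens to itself. All other agents have $\lambda_v=1$. They form two triples of relays and $3840$ triples of followers, with
\begin{gather*}
x^{(1)}(t+1)=x^{(0)}(t),\qquad x^{(2)}(t+1)=x^{(1)}(t),\\
x^{\mathrm f}(t+1)=\tfrac14x^{(0)}(t)+\tfrac12\Pi x^{(1)}(t)+\tfrac14\Pi^2x^{(2)}(t).
\end{gather*}
Here $(\Pi a)_i=a_{i-1}$, with indices modulo $3$. Take $\eta^0=\frac14\one$ and $\beta=\frac14$. The assumptions hold with $\delta=1/8$, and the bound $\overline u\ge\frac12\one$ is never active.

The constant policy minimizes $\one^\top(\one-V(\eta^0+u))+\|u\|^2$. This function is strictly convex and invariant under the cyclic symmetry. On $\mathcal U$ it increases with the input of a non-leader, and its derivative in the input of a leader is at most $-1/2$. So $u^{\MB}$ gives $1/12$ to each leader and nothing to the others, and $\mu^{\MB}=\frac13\one$. The same reasoning shows that
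\begin{equation}\label{eq:ss}
u^{\MB}\text{ is the unique minimizer of }\ell(V(\eta^0+u),u)\text{ on }\mathcal U .
\end{equation}

\emph{Step 1: the control law.} Let $T\ge5$. The terminal constraint is equivalent to $u_k=u^{\MB}$ for $T-4\le k\le T-1$. The set of feasible inputs is thus nonempty and independent of $\hat\mu$. This proves the first claim and, by strict convexity, the continuity of $\kappa_T$.

For $k\le T-5$, the optimal input vanishes on non-leaders. Predicted inclinations are at most one and increase with the inputs. So the derivative of the cost in a leader's input $u\le1/4$ is at most $-2(\frac34-u)+2u<0$. The leaders therefore always receive the whole budget, and the mean of each predicted triple does not depend on how the budget is split.

Put $\omega=e^{2\pi i/3}$ and $\chi(a)=\sqrt{2/3}\,(a_0+\omega a_1+\omega^2a_2)$. This map vanishes on $\one$, is an isometry from $\one^\perp$ onto $\mathbb C$, and satisfies $\chi(\Pi a)=\omega\chi(a)$. When applied to an input or a disturbance, $\chi$ acts on the leaders' entries. Define
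\[
s_{-2}=\omega^2\chi(\hat\mu^{(1)}),\qquad s_{-1}=\omega\chi(\hat\mu^{(0)}),\qquad s_k=\omega^{-k}\chi(u_k)\quad(0\le k\le T-5),
\]
and $s_k=0$ for $k\ge T-4$. For $0\le k\le T-2$, each follower triple has $\chi(\mu^{\mathrm f}_{k+2})=\omega^k(s_k+2s_{k-1}+s_{k-2})/4$. The input, the leaders and the two relay triples each contribute $|s_k|^2$. Up to terms that depend only on $\hat\mu$, the cost is
\[
\sum_{k\ge0}\Big(4|s_k|^2+240\,|s_k+2s_{k-1}+s_{k-2}|^2\Big).
\]
On the unit circle, $4+240|1+\zeta|^4=|20+30\zeta+12\zeta^2|^2$. Extend $s$ by zero for $k<-2$ and apply Parseval's identity. Up to further terms that depend only on $\hat\mu$, the cost becomes
\begin{equation}\label{eq:factor}
\sum_{k\ge0}|20s_k+30s_{k-1}+12s_{k-2}|^2 .
\end{equation}

Its minimizer over $s_0,\dots,s_{T-5}\in\mathbb C$ is linear in $(s_{-1},s_{-2})$ with real coefficients. Write $s_0=-a_Ts_{-1}-b_Ts_{-2}$. The recursion $20s_k+30s_{k-1}+12s_{k-2}=0$ has characteristic roots of modulus $\sqrt{3/5}$. Truncating its solution shows that the minimum of~\eqref{eq:factor} tends to zero as $T\to\infty$. Looking at the term $k=0$, we get $a_T\to3/2$ and $b_T\to3/5$. From now on, fix any $T$ large enough that
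\[
g=-a_T\omega-b_T\omega^2\qquad\text{has real part}\qquad r=\frac{a_T+b_T}{2}>1 .
\]
For $\hat\mu$ in a neighborhood $\mathcal N$ of $\mu^{\MB}$, the minimizer of~\eqref{eq:factor} is small and respects $u_k\ge0$. Hence
\begin{equation}\label{eq:local}
\chi(\kappa_T(\hat\mu))=\varphi(\hat\mu):=-a_T\omega\chi(\hat\mu^{(0)})-b_T\omega^2\chi(\hat\mu^{(1)}),\qquad\hat\mu\in\mathcal N .
\end{equation}

\emph{Step 2: the only possible limit.} By the strong law for bounded martingale differences, $\overline y(t)-\overline x(t)\to0$ and $\overline{\eta^{\nc}}(t)\to0$ almost surely. Suppose that $\overline y(t)\to\mu$ along such a path. Then $u(t)\to u=\kappa_T(\mu)$, and averaging~\eqref{eq:dyn} gives $\mu=V(\eta^0+u)$.

Take the optimal sequence for $\hat\mu=\mu$, delete its first input, and append $u^{\MB}$. The result is again feasible from $\mu$, and the cost has changed by $\ell(\mu^{\MB},u^{\MB})-\ell(\mu,u)$. This change must be nonnegative, so~\eqref{eq:ss} gives $\mu=\mu^{\MB}$. It remains to show that, for every $t_0\geq1$, the event
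\[
\mathcal E=\{\overline y(t)\in\mathcal N\text{ for all }t\ge t_0\}
\]
has probability zero.

\emph{Step 3: this limit repels.} Let $\mathcal F_t$ be the history up to $x(t)$, before $y(t)$ is drawn. Put
\[
\xi_t=\varphi(y(t)-x(t))+g\chi(\eta^{\nc}(t)),\qquad
Z_t=\sum_{\tau<t}\big(g\chi(u(\tau))+\xi_\tau\big).
\]
The $\xi_t$ are bounded martingale differences, and $\E[|\xi_t|^2\mid\mathcal F_t]\ge c$ by Assumptions~\ref{ass:noise} and~\ref{ass:delta}. Since
\[
\chi(x^{(0)}(\tau+1))=\chi(x^{(1)}(\tau+2))=\chi(u(\tau)+\eta^{\nc}(\tau)),
\]
we have $Z_t=t\varphi(\overline y(t))+O(1)$, with a deterministic error bound. On $\mathcal E$, Eq.~\eqref{eq:local} therefore yields
\[
Z_{t+1}=(1+g/t)Z_t+\xi_t+O(1/t),\qquad t\ge t_0 .
\]
Let $\Gamma_t=\prod_{\tau=1}^{t-1}(1+g/\tau)$, so that $ct^r\le|\Gamma_t|\le Ct^r$. As $Z_t=O(t)$ and $r>1$, we have $Z_t/\Gamma_t\to0$. Dividing by $\Gamma_{t+1}$ and summing, we obtain on $\mathcal E$, for $j\ge t_0$,
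\begin{equation}\label{eq:tail}
|N_j|\le Cj^{-r},\qquad\text{where }N_j=\frac{Z_j}{\Gamma_j}+\sum_{t\ge j}\frac{\xi_t}{\Gamma_{t+1}} .
\end{equation}

The variable $N_j$ is defined on the whole probability space. Given $\mathcal F_j$, its first term is constant. The series is centered, has variance at least $cj^{1-2r}$, and has fourth moment at most $Cj^{2-4r}$ by Burkholder's inequality. The Paley--Zygmund inequality applied to $|N_j|^2$ gives
\[
\Prob\big(|N_j|\ge cj^{1/2-r}\mid\mathcal F_j\big)\ge c .
\]
By~\eqref{eq:tail}, $\Prob(\mathcal E\mid\mathcal F_j)\le1-c$ for all large $j$. L\'evy's zero--one law then implies $\Prob(\mathcal E)=0$.
\end{proof}

\begin{remark}[The estimator is responsible]
Suppose that $\kappa_T$ is fed with the true mean $\mu(t)=\E[x(t)]$ in this example. The shifting argument of Step~2 bounds the partial sums of $\ell(\mu(t),u(t))-\ell(\mu^{\MB},u^{\MB})$ from above. After four steps every triple has mean $1/3$, and this difference equals $\|\mu(t)-\mu^{\MB}\|^2+\|u(t)-u^{\MB}\|^2$. Hence $\mu(t)\to\mu^{\MB}$.
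\end{remark}

\section{Filtered choices avoid switching surfaces}\label{sec:anti}

To analyze Policy~\ref{pol:fade}, we must show that $z(t)$ is rarely very close to a discontinuity. We use only one property of the choices, the analogue for vectors of the condition of Santha and Vazirani~\cite{SV}.

\begin{definition}[Source]
A sequence $y(0),y(1),\dots$ of random letters in $\{0,1\}^n$ is a $\delta_0$-source if, given the earlier letters, each value of $y(j)$ has probability at least $\delta_0>0$.
\end{definition}

Conditionally on an initial segment, the rest of a $\delta_0$-source is again a $\delta_0$-source. We write
\[
S_J=\sum_{j=0}^{J-1}F^{J-1-j}Gy(j).
\]
Throughout this section, polynomials have degree at most $D$. Constants may depend on $F$, $G$, $D$, $\delta_0$, the field and the place. They never depend on $J$, on the polynomial or on the source.

The newest letters carry the most weight in $S_J$, and they are drawn with knowledge of the older ones. A feedback might use them to compensate for earlier accidents and aim at a surface. The idea is to pass to an absolute value for which the \emph{oldest} letters carry the most weight, so that an accident cannot be repaired. For $F=\frac9{10}I$, the $2$-adic absolute value has this effect.

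\begin{lemma}[The oldest letters decide]\label{lem:old}
Let $(F,G)$ be reachable over a number field $K$ that contains the eigenvalues of $F$. Suppose that they all satisfy $|\lambda|_\nu>1$ at a finite place $\nu$. Put $\zeta_J=F^{-J}S_J$. There are $L,C,c$ such that, for every nonzero $q\in K_\nu[z]$, every $k\ge1$ and every $J\ge kL$,
\[
\Prob\big(|q(\zeta_J)|_\nu<e^{-Ck}\|q\|_\nu\big)\le e^{-ck}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal A\subset K_\nu^m$ be the compact set of all sums $\sum_{j\ge0}F^{-j-1}Gw_j$ with $w_j\in\{0,1\}^n$. For a word $w$ of length $l$, put
\[
\psi_w(z)=\sum_{j<l}F^{-j-1}Gw_j+F^{-l}z .
\]
The sums that begin with $w$ form the set $\psi_w(\mathcal A)$, whose diameter tends to zero as $l\to\infty$.

No nonzero polynomial vanishes on $\mathcal A$. Indeed, suppose that one of degree $d\ge1$ does. For $i=1,\dots,d$, let $h_i$ be a column of $F^{-j_i-1}G$ with $(i-1)m\le j_i<im$. All subset sums of $h_1,\dots,h_d$ lie in $\mathcal A$. Taking $d$ finite differences, we see that the symmetric $d$-linear form of the leading part vanishes at $(h_1,\dots,h_d)$. By reachability, the possible values of each $h_i$ span $K_\nu^m$. So the leading part is zero, a contradiction.

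Consequently, each $q$ of norm one is bounded away from zero on some set $\psi_w(\mathcal A)$, and so are all polynomials near $q$. The unit sphere of polynomials is compact. Hence there are $L$ and $c_0>0$ such that every nonzero $q$ has a word $w[q]$ of length $L$ with
\[
|q|_\nu\ge c_0\|q\|_\nu\quad\text{on }\psi_{w[q]}(\mathcal A).
\]

For $0\le i<k$, let $w'$ be the word formed by the first $iL$ letters of the source. With conditional probability at least $\delta_0^L$, the next $L$ letters form $w[q\circ\psi_{w'}]$. If they do, then whatever letters follow,
\[
|q(\zeta_J)|_\nu\ge c_0\|q\circ\psi_{w'}\|_\nu\ge e^{-Ck}\|q\|_\nu .
\]
The last inequality holds because composition with each one-letter map $\psi_y$ is an invertible linear operator on polynomials of degree at most $D$. All $k$ trials fail with probability at most $(1-\delta_0^L)^k$.
\end{proof}

An exact equation holds at all places at once. The next lemma turns near-equations into exact ones, which lets us move from one place to another.

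\begin{lemma}[From small values to zeros]\label{lem:det}
Let $F,G$ have entries in a number field $K$, and let $\nu$ be any place. There is $C$ with the following property. For every $J\ge1$ and nonzero $p\in K_\nu[z]$, some nonzero $q\in K[z]$ vanishes at all possible values $s$ of $S_J$ that satisfy $|p(s)|_\nu\le e^{-CJ}\|p\|_\nu$.
\end{lemma}

\begin{proof}
Let $M(z)$ be the column vector of the $N$ monomials of degree at most $D$. Let $\Omega$ be the set of possible values of $S_J$ with $|p(s)|_\nu\le\varepsilon\|p\|_\nu$. For $s_1,\dots,s_N\in\Omega$, consider
\[
\Delta=\det[M(s_1),\dots,M(s_N)].
\]
Normalize $p$ so that a largest coefficient equals one. The corresponding row can be replaced by $(p(s_1),\dots,p(s_N))$ without changing $\Delta$. All other entries have absolute value at most $e^{CJ}$, so $|\Delta|_\nu\le\varepsilon e^{C_1J}$.

Choose an integer $b\ge1$ such that the entries of $bF$ and $bG$ are algebraic integers. Then $b^{JDN}\Delta$ is an algebraic integer whose conjugates have modulus at most $e^{CJ}$. By~\eqref{eq:liouville}, either $\Delta=0$ or $|\Delta|_\nu\ge e^{-C_2J}$.

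For $\varepsilon<e^{-(C_1+C_2)J}$, all these determinants thus vanish. Then $M(\Omega)$ lies in a hyperplane of $K^N$ through the origin, and its equation defines $q$.
\end{proof}

Different eigenvalues may expand at different places. We remove them one place at a time.

\begin{lemma}[Exact zeros are unlikely]\label{lem:exact}
Let $(F,G)$ be reachable over a number field $K$ that contains the eigenvalues of $F$, and suppose that no eigenvalue is an algebraic integer. Then $\Prob(p(S_J)=0)\le Ce^{-cJ}$ for all nonzero $p\in K[z]$ and all $J\ge1$.
\end{lemma}

\begin{proof}
We use induction on the dimension $m$. For $m=0$, $p$ is a nonzero constant and there is nothing to prove.

Let $m\ge1$, and choose a finite place $\nu$ at which some eigenvalue has absolute value greater than one. Change basis over $K$ so that $F=\operatorname{diag}(F_+,F_-)$, where $F_+$ carries the eigenvalues with $|\lambda|_\nu>1$ and $F_-$ the others. Split $G$ and $S_J$ accordingly. Both subsystems are reachable, and the induction hypothesis applies to $(F_-,G_-)$.

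All absolute values below are taken at $\nu$. We have $\|F_+^{-j}\|\le Ce^{-aj}$ for some $a>0$. The characteristic polynomial of $F_-$ has coefficients of absolute value at most one. By the Cayley--Hamilton theorem and the ultrametric inequality, the powers of $F_-$ and the sums $S^-_J$ are therefore uniformly bounded.

Let $\tilde p(\zeta,z)$ be the polynomial $p(F_+^J\zeta,z)$, rescaled to have norm one. Put $\zeta_j=F_+^{-j}S_j^+$ and $H=\lfloor J/2\rfloor$. The $\zeta_j$ are uniformly bounded, and $\|\zeta_J-\zeta_H\|\le Ce^{-aJ/2}$. Polynomials of norm one are uniformly Lipschitz on bounded sets, so
\begin{equation}\label{eq:near}
p(S_J)=0\quad\Longrightarrow\quad|\tilde p(\zeta_H,S_J^-)|\le Ce^{-aJ/2}.
\end{equation}

Let $k=\lfloor\varepsilon J\rfloor$ with $0<\varepsilon\le1/(2L)$, where $L$ is given by Lemma~\ref{lem:old} for $(F_+,G_+)$. We may assume that $J$ is large, since small values are absorbed in the constant. Viewed as a polynomial in $z$, $\tilde p$ has a coefficient $q(\zeta)$ of norm one. By Lemma~\ref{lem:old}, outside an event of probability $e^{-ck}$,
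\begin{equation}\label{eq:normlow}
\|\tilde p(\zeta_H,\cdot)\|\ge e^{-Ck}.
\end{equation}

Condition on the first $J-k\ge H$ letters, and suppose that~\eqref{eq:normlow} holds. Then $S_J^-=b+S'_k$, where $b$ is known and bounded, and $S'_k$ is the sum generated by $(F_-,G_-)$ from the last $k$ letters. Translation by $b$ changes the norm of a polynomial by a bounded factor, so $\|\tilde p(\zeta_H,b+\cdot)\|\ge e^{-Ck}$.

Apply Lemma~\ref{lem:det} to this polynomial and to $S'_k$, and then use the induction hypothesis. Outside an event of conditional probability $Ce^{-ck}$,
\[
|\tilde p(\zeta_H,S_J^-)|>e^{-C_3k},
\]
where $C_3$ does not depend on $\varepsilon$. Choose $\varepsilon$ so that $C_3\varepsilon<a/2$. For large $J$, the conclusion of~\eqref{eq:near} then fails outside the two exceptional events. Their total probability is at most $Ce^{-c\varepsilon J}$.
\end{proof}

To include real filters, we call $\theta\mapsto(F(\theta),G(\theta))$ a \emph{polynomial family} if its entries belong to $\Q[\theta]$ and $\theta$ ranges over a nonempty open set $\Theta\subset\R^l$ on which $F(\theta)$ is invertible and Schur and the pair is reachable. The filters~\eqref{eq:ema} form such a family, with $\theta=\rho$. So do all invertible, Schur, reachable filters of given dimensions.

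\begin{theorem}[Anti-concentration under arbitrary feedback]\label{thm:anti}
Let $F$ be invertible and Schur, and let $(F,G)$ be reachable. Consider the two cases:
\begin{enumerate}
\item[(a)] $F$ and $G$ are rational, and $\gamma=1$;
\item[(b)] $(F,G)$ belongs to a polynomial family, with $\theta$ outside a Lebesgue null set that depends only on the family, and $\gamma=1/2$.
\end{enumerate}
In both cases, for every $D$ and $\delta_0$ there are $C,c>0$ such that
\begin{equation}\label{eq:anti}
\Prob\Big(|p(S_J)|\le e^{-CJ^{1/\gamma}}\|p\|\Big)\le Ce^{-cJ}
\end{equation}
for all $J\ge1$, all $\delta_0$-sources and all nonzero real polynomials $p$ of degree at most $D$.
\end{theorem}

\begin{proof}
(a) The conjugates of an eigenvalue of $F$ are eigenvalues of $F$, so their product has modulus in $(0,1)$. Hence no eigenvalue is an algebraic integer. Apply Lemma~\ref{lem:det} over $\Q$ at the real place, and then Lemma~\ref{lem:exact} over the splitting field of $F$.

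(b) Fix $D$ and a cube $B=[-\varrho,\varrho]^l$ with $\varrho$ a positive integer. Each $N$-tuple of words of length $J$ defines a determinant $\Delta(\theta)$ as in Lemma~\ref{lem:det}. There are $2^{nJN}$ such tuples. Each $\Delta$ is a polynomial in $\theta$ of degree at most $CJ$, with coefficients in $b^{-J}\mathbb Z$ for a fixed integer $b$. The coefficients of a polynomial of degree $d$ are at most $C^d$ times its supremum on $B$. So $\sup_B|\Delta|\ge e^{-CJ}$ unless $\Delta\equiv0$.

The Remez inequality of~\cite{BGz} states that, for a polynomial $\Delta$ of degree at most $d$ and a measurable set $B'\subset B$ of positive volume,
\[
\sup_B|\Delta|\le\Big(\frac{4l\operatorname{vol}B}{\operatorname{vol}B'}\Big)^d\sup_{B'}|\Delta| .
\]
If $C_4$ is large and $\Delta\not\equiv0$, the set $\{\theta\in B:|\Delta(\theta)|\le e^{-C_4J^2}\}$ therefore has volume at most $C2^{-nJN}e^{-J}$. We apply the Borel--Cantelli lemma and take a countable union over $D$ and $\varrho$. For almost every $\theta$, every $D$ and all large $J$, each determinant either vanishes identically or exceeds $e^{-C_4J^2}$ in modulus at $\theta$.

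Fix such a $\theta\in\Theta$ and a large $J$. Let $\mathcal W$ be the set of words for which the event in~\eqref{eq:anti} occurs, with $C$ large. By the row operation in Lemma~\ref{lem:det}, every determinant formed from $\mathcal W$ has modulus at most $e^{-C_4J^2}$ at $\theta$. It must vanish identically, and in particular at a fixed rational point $\theta_0\in\Theta$. Thus the sums that $(F(\theta_0),G(\theta_0))$ generates from $\mathcal W$ are zeros of a single nonzero rational polynomial of degree at most $D$. Lemma~\ref{lem:exact}, applied at $\theta_0$, gives $\Prob(\mathcal W)\le Ce^{-cJ}$. Small values of $J$ are absorbed in $C$.
\end{proof}

\section{Asymptotic analysis under fading-memory feedback}\label{sec:main}

We can now prove the main result. Write $w(t)=(x(t),z(t),y(t),u(t))$.

\begin{theorem}[Closed-loop ergodicity]\label{thm:main}
Let Assumptions~\ref{ass:noise}--\ref{ass:delta} hold, and apply Policy~\ref{pol:fade}. Suppose either that $F$ and $G$ are rational, with $F$ possibly singular, and set $\gamma=1$; or that $(F,G)$ is as in Theorem~\ref{thm:anti}(b), and set $\gamma=1/2$. Then there is a compactly supported distribution $\pi$ such that the following hold from every initial state $(x(0),z(0))\in\mathcal X\times\R^m$.
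\begin{enumerate}
\item For every $1$-Lipschitz function $f$,
\[
\Big|\E[f(w(t))]-\int f\,d\pi\Big|\le Ce^{-ct^\gamma},
\]
with constants that are uniform over bounded sets of initial states.
\item The $(x,z)$-marginal of $\pi$ is the unique invariant distribution of the Markov chain $(x(t),z(t))$ on $\mathcal X\times\R^m$.
\item For every continuous $f$, $\ t^{-1}\sum_{\tau<t}f(w(\tau))\to\int f\,d\pi$ almost surely.
\end{enumerate}
In particular, the inclinations, the choices, the incentives and the realized cost $\|\one-y(t)\|_Q^2+\|u(t)\|_R^2$ are ergodic, with limits independent of the initial state.
\end{theorem}

\begin{proof}
Choose a norm in which $F$ is a contraction, and a large closed ball $\mathcal Z$ that is invariant under all maps $z\mapsto Fz+Gy$. We work with initial states in $\mathcal X\times\mathcal Z$.

\emph{Step 1: equal recent choices give close incentives.} Split $z=(z^0,z^1)$ along the nilpotent and invertible parts of $F$. This can be done over $\Q$ in the rational case, and $z^0$ is absent in the other case. The invertible subsystem is reachable. For $t\ge m$, $z^0(t)$ is a function of the previous $m$ choices, so it lies in a finite set $\mathcal Z^0$.

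Apply Definition~\ref{def:tame} for each value of $(z^0,y)\in\mathcal Z^0\times\{0,1\}^n$, multiply the resulting polynomials, and rescale. We obtain $h>0$ and a nonzero polynomial $p$ such that, on all these slices of $\mathcal Z$,
\begin{equation}\label{eq:slices}
|p(z^1)|\,\|\kappa(z^0,z^1,y)-\kappa(z^0,\tilde z^1,y)\|\le\|z^1-\tilde z^1\|^h .
\end{equation}

Let the filter be driven by any $\delta^n$-source. Given the first $t-J$ letters, $z^1(t)$ is a translate of a sum $S_J$ for the invertible subsystem. Translations preserve the leading homogeneous part of $p$, so all translates of $p$ have norm at least $c$. Theorem~\ref{thm:anti} gives
\begin{equation}\label{eq:avoid}
\Prob\Big(|p(z^1(t))|<e^{-CJ^{1/\gamma}}\Big)\le Ce^{-cJ},\qquad1\le J\le t .
\end{equation}
If $z^1$ is absent, then $p$ is constant and~\eqref{eq:avoid} is trivial.

Consider a second trajectory, marked by a prime. Let $\mathcal G_t$ be the event that $y(j)=y'(j)$ for all $t/2\le j\le t$. On $\mathcal G_t$, for large $t$, the nilpotent parts agree at time $t$, and the right-hand side of~\eqref{eq:slices} is at most $Ce^{-at}$ for some $a>0$. Take $J=\lfloor(\varepsilon t)^\gamma\rfloor$ in~\eqref{eq:avoid}, with $\varepsilon$ so small that the threshold exceeds $e^{-at/2}$. Since $\mathcal U$ is bounded,
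\begin{equation}\label{eq:uclose}
\E\big[\|u(t)-u'(t)\|;\,\mathcal G_t\big]\le Ce^{-ct^\gamma}.
\end{equation}
This estimate uses only that $y$ is a $\delta^n$-source.

\emph{Step 2: one coupling attempt.} Run two copies of the closed loop from arbitrary initial states, with the same $P(t)$ and $\eta^{\nc}(t)$. Generate their choices from the same independent variables $U_v(t)$, uniform on $[0,1]$: an agent chooses $1$ exactly when $U_v(t)$ is below its inclination. Let $\sigma\le\infty$ be the first time at which $y\ne y'$, and put
\[
d(t)=\E\big[|x(t)-x'(t)|;\,\sigma\ge t\big]\in\R^n .
\]
By~\eqref{eq:dyn} and the independence of $P(t)$,
\[
d(t+1)\le A\,d(t)+\E\big[|u(t)-u'(t)|;\,\sigma>t\big].
\]
We have $\{\sigma>t\}\subset\mathcal G_t$, and $A$ is nonnegative and Schur. Therefore~\eqref{eq:uclose} implies
\begin{equation}\label{eq:sigma}
\Prob(\sigma=t)\le\|d(t)\|_1\le Ce^{-ct^\gamma}.
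\end{equation}

We also need a positive chance that the copies never disagree. Let $\mathcal H_L$ be the event that $U_v(t)\notin[\delta,1-\delta]$ for all $v$ and all $t<L$. It has probability $(2\delta)^{nL}$. Given $\mathcal H_L$, the first $L$ choices of the two copies coincide and are independent and uniform on $\{0,1\}^n$. The laws of the switches, the disturbances and the later $U_v(t)$ are unchanged.

Under this conditioning, $y$ is still a $\delta^n$-source. So~\eqref{eq:sigma} holds conditionally for $t\ge L$, with constants independent of $L$. For $L$ large, $\Prob(\sigma<\infty\mid\mathcal H_L)\le1/2$. Hence, uniformly in the initial states,
\begin{equation}\label{eq:success}
\Prob(\sigma=\infty)\ge c_0:=\tfrac12(2\delta)^{nL}.
\end{equation}

\emph{Step 3: repeated attempts.} By~\eqref{eq:sigma} and~\eqref{eq:success}, there is $c_1>0$ such that, for all pairs of initial states,
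\[
\E\big[e^{c_1(\sigma+1)^\gamma};\,\sigma<\infty\big]\le1-c_0/2 .
\]
A new attempt starts after each disagreement. By~\eqref{eq:success} and the strong Markov property, only finitely many attempts fail. Let $\tau_*$ be their total length, so that $y(t)=y'(t)$ for all $t\ge\tau_*$. Since $t\mapsto t^\gamma$ is subadditive,
\[
\E\big[e^{c_1\tau_*^\gamma}\big]\le\sum_{k\ge0}(1-c_0/2)^k<\infty .
\]
Thus $\mathcal G_t$ fails with probability at most $Ce^{-ct^\gamma}$. This controls the differences in $y$ and $z$, and together with~\eqref{eq:uclose} it controls the difference in $u$. For $x$ we use
\[
\E|x(t+1)-x'(t+1)|\le A\,\E|x(t)-x'(t)|+\E|u(t)-u'(t)|.
\]
Altogether,
\begin{equation}\label{eq:contract}
\E\|w(t)-w'(t)\|\le Ce^{-ct^\gamma}.
\end{equation}

\emph{Step 4: conclusions.} Start the second copy from the law of $(x(j),z(j))$. By~\eqref{eq:contract}, the laws of $w(t)$ and $w(t+j)$ are within $Ce^{-ct^\gamma}$ in Wasserstein distance, for every $j$. They are supported in a fixed compact set, so they converge at this rate to a distribution $\pi$. Any two initial states lie in a common set $\mathcal X\times\mathcal Z$, so $\pi$ does not depend on the initial state. This proves the first claim.

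Since $\kappa$ may be discontinuous, invariance needs an argument. By~\eqref{eq:slices}, the function $p(z^1)(u-\kappa(z,y))$ is continuous on the slices $z^0\in\mathcal Z^0$. It vanishes at $w(t)$ for $t\ge m$, and hence $\pi$-almost surely. By~\eqref{eq:avoid} and the portmanteau theorem, $\pi\{p(z^1)=0\}=0$. So $u=\kappa(z,y)$ holds $\pi$-almost surely.

The conditional probabilities of $y$ given $(x,z)$ are continuous in $x$, so they also pass to the limit. Finally, $(x(t+1),z(t+1))$ is a continuous function of $w(t)$ and of the independent pair $(P(t),\eta^{\nc}(t))$. Letting $t\to\infty$ shows that the $(x,z)$-marginal of $\pi$ is invariant. Convergence from every initial state gives uniqueness, which proves the second claim.

For the third claim, let $f$ be Lipschitz with $\int f\,d\pi=0$. The first claim and the Markov property at time $j+1$ give
\[
\big|\E[f(w(j))f(w(j+1+t))]\big|\le Ce^{-ct^\gamma}.
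\]
The time average of $f$ thus has second moment $O(1/t)$. By the Borel--Cantelli lemma, it tends to zero almost surely along perfect squares. By boundedness, it does so along all integers. Uniform approximation on a compact set extends this to continuous $f$.
\end{proof}

In particular, under Assumptions~\ref{ass:noise}--\ref{ass:delta}, the controller of~\cite{source} is ergodic for all weights and horizons after two changes: the running average is replaced by~\eqref{eq:ema} with a rational $\rho$, and a semialgebraic fallback is specified for infeasible estimates.

\begin{remark}[A single agent]\label{rem:karlin}
Take $n=1$, $\lambda_1=0$, no disturbance, the filter~\eqref{eq:ema}, and $u(t)=g(z(t+1))-\eta^0$. We recover a chain of the type studied by Karlin~\cite{Karlin}: $z$ moves to $\rho z+1-\rho$ with probability $g(z)$, and to $\rho z$ otherwise. Suppose that $g$ takes values in $[\delta,1-\delta]$, has finitely many jumps, and is H\"older between them. Then $g$ is tame, with $p$ vanishing at the jumps. Theorem~\ref{thm:main} gives unique ergodicity for every rational $\rho$ and for almost every $\rho$, including the overlapping range $\rho>1/2$.
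\end{remark}

\begin{remark}[On the hypotheses]
Tameness cannot be replaced by continuity. For $\rho=1/3$, the state in Remark~\ref{rem:karlin} encodes the whole past. As in~\cite{Stenflo}, the construction of~\cite{BK} then gives a continuous $g$, bounded away from $0$ and $1$, with two invariant distributions.

Reachability cannot be dropped: if $z(t+1)=z(t)/2$, a threshold at zero remembers the sign of $z(0)$ forever. Nor can Assumption~\ref{ass:delta}: a single undisturbed agent with $\lambda_1=\eta^0=0$ and $u(t)=y(t)$ repeats its first choice forever.
\end{remark}

\section{Concluding remarks}\label{sec:end}

The estimator plays a decisive role in the ergodicity of a nudging scheme. With the running average, even a continuous law obtained from a strictly convex predictive problem can prevent adoption rates from settling. With a stable, reachable, rational filter, and under Assumptions~\ref{ass:noise}--\ref{ass:delta}, no semialgebraic law can do so. Within this class, each policy has a single long-run cost, which can be estimated from one trajectory.

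The result has limits. Ergodicity does not imply good performance. Our constants are not explicit, and they may be poor for large networks or slow filters. Observers that are also driven by the incentive are not covered. Finally, we do not know whether the exceptional set of real filters can be removed from Theorem~\ref{thm:main}, even for one agent and one threshold.

\end{document}
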